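\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Net}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How Much Predictability Can Anomalous Episodes Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Anomalous observations in predictive regressions arrive in episodes, from
one-day crashes to long crises. For any list of episode lengths, we
determine up to constants how much predictability such episodes can hide in
a sample of size $n$. The answer is $n^{-1/2}+D/n$, where the explicit index
$D$ charges each episode the square root of its length, with a surcharge for
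the coexistence of many different lengths. A multiscale subsampling test
attains this bound with several predictors of unknown persistence. Its level
holds in finite samples for every predictor process, even when returns and
predictors are both corrupted. A coupling of Gaussian samples shows that no
test does better, and that the surcharge cannot be removed.
\end{abstract}

\section{Introduction}

Tests of return predictability have to cope with predictors that are
persistent and whose innovations are correlated with returns. Stambaugh
(1999), Campbell and Yogo (2006), and Kostakis, Magdalinos and
Stamatogiannis (2015), among others, address these difficulties under the
premise that the regression holds at every date. So do the exact sign tests
of Campbell and Dufour (1995) and Coudin and Dufour (2009).

Camponovo, Scaillet and Trojani (2016), henceforth CST, question this
premise. They show by simulation that a few anomalous observations can
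destroy the power of standard tests, bound the breakdown points of block
resampling quantiles, and propose more resistant resampling tests. In US
data they flag fewer than 5\% of the observations, which cluster around the
NASDAQ bubble and the 2008 crisis. Clustering is also the unfavorable case of
their theory. With short blocks, one patch covering about 5\% of the sample
breaks down the 0.95-quantile of their robust subsampling distribution.

A breakdown point tells us when a given test becomes meaningless. It leaves
open the underlying question: how much predictability can the anomalies hide
from \emph{every} test, and which test uncovers the rest?

Existing answers cover special cases. For independent data with $k$
arbitrary outliers, the optimal error in fixed dimension is of order
$n^{-1/2}+k/n$; see Huber (1964), Chen, Gao and Ren (2018), and Gao (2020).
If independent data come in known batches of equal size and whole batches
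are corrupted, the second term is divided by the square root of the batch
size (Qiao and Valiant, 2018; Jain and Orlitsky, 2020). For a stable Gaussian
vector autoregression, with outlier dates chosen independently of the data,
Ruwanpathirana and Tyagi (2026) obtain a contamination term of order
$\sqrt{k/n}$ up to logarithms. They allow a high dimension, and leave the
order $k/n$ open. Patches of outliers have been studied through influence
functionals (Martin and Yohai, 1986), detection algorithms (Justel, Pe\~na
and Tsay, 2001), and consistency after trimming (Yang and Sandberg, 2026). We
know of no minimax result for episodes of different lengths at unknown dates,
even for the mean of independent Gaussian data.

This paper answers the question for arbitrary episode lengths. There are four
contributions.

First, we identify the index $D$ that replaces the number of outliers in a
time series. We prove that episodes can hide a predictable component of
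standardized size $n^{-1/2}+D/n$ from every test. The proof shows that
episodes of different lengths reinforce one another. With $N$ equally harmful
length classes, they hide $N\sqrt{\log N}$ times as much as one class does,
rather than $N$ times as much.

Second, we construct a confidence set that attains this bound. Its coverage
holds in finite samples and requires only errors with conditional median
zero. It accommodates an unknown intercept and several predictors, and it is
computable in polynomial time for a fixed number of predictors. It keeps the
clean-data rate when $\sqrt n$ isolated outliers are combined with a fixed
number of crises that cover 49\% of the sample.

Third, we show that the lengths need not be known for estimation. One
estimator attains the optimal rate for all lists of lengths with
$D\ge\sqrt n\log n$. Another loses at most a factor $\sqrt{\log\log n}$
without this restriction.

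Finally, for autoregressive predictors with roots $\rho_i\in[0,1]$, we obtain
the smallest detectable value of each slope, uniformly in the roots:
\[
|\beta_i|\asymp\Big(\frac1{\sqrt n}+\frac Dn\Big)
\sqrt{\max\Big(1-\rho_i,\frac1n\Big)}.
\]

Several ingredients are borrowed. The fairness of residual signs multiplied
by predictable signs underlies the exact tests cited above. Testing such
signs against half-spaces recalls regression depth (Rousseeuw and Hubert,
1999). Voting across blocks is the median-of-means device (Nemirovsky and
Yudin, 1983), and robust aggregation along a tree appears in the remedian
(Rousseeuw and Bassett, 1990). Our adaptation step follows Lepski (1990); see
also Jain, Orlitsky and Ravindrakumar (2022). The iterated logarithm is akin
to the one in the exact variation of Brownian paths (Taylor, 1972).

Section 2 sets out the model and defines $D$. Section 3 gives the lower
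bound. Section 4 develops the procedures that attain it. Section 5 sums up,
and Appendix A contains the proofs.

\section{Predictability and Anomalous Episodes}

Section \ref{s:model} describes the clean data, and Section \ref{s:damage}
describes their contamination.

\subsection{The Regression Model}\label{s:model}

Returns $y_t$ and predictors $x_t\in\R^d$ satisfy
\begin{equation}\label{model}
y_t=\alpha+\beta'x_{t-1}+u_t=\theta_0'w_t+u_t,\qquad t=1,\dots,n,
\end{equation}
where $w_t=(1,x_{t-1}')'\in\R^p$ and $p=d+1$.

\begin{assumption}\label{a1}
The process $(x_t,u_t)$ is adapted to a filtration $(\FF_t)$, and
$P(u_t>0\mid\FF_{t-1})=P(u_t<0\mid\FF_{t-1})=1/2$.
\end{assumption}

No moments are required. Heteroskedasticity, persistence, and feedback from
returns to predictors are unrestricted. Predictability refers to the
conditional median, which is also the conditional mean when the errors are
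conditionally symmetric and integrable. We compare two parameters by the
typical gap between their forecasts on the clean predictors,
\[
\dist(\theta,\theta_0)=\operatorname*{median}_{1\le t\le n}
|(\theta-\theta_0)'w_t|.
\]

\subsection{Episodes and Their Damage}\label{s:damage}

A \emph{profile} is a list $\ell=(\ell_1,\dots,\ell_J)$ of integers between
$1$ and $n$. An \emph{$\ell$-contamination} selects $J$ intervals of dates,
of lengths at most $\ell_1,\dots,\ell_J$, and replaces the pairs
$(y_t,x_{t-1})$ in these episodes by arbitrary values. The intervals and the
values may depend on the entire clean sample, on the parameters and latent
variables, and on any random numbers used by the econometrician. The
intervals are not observed.

Episode $i$ has \emph{level} $j_i=\lfloor\log_2\ell_i\rfloor$. For
$0\le j\le\log_2n$, let $n_j$ be the number of episodes of level $j$, and put
$b_j=2^{j/2}n_j$. Write $b_{(1)}\ge b_{(2)}\ge\cdots$ for these numbers in
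decreasing order, followed by zeros. The \emph{damage} of the profile and the
associated rate are
\begin{equation}\label{damage}
D=\sum_{i\ge1}b_{(i)}\sqrt{1+\log i},\qquad r_n=\frac1{\sqrt n}+\frac Dn .
\end{equation}
A \emph{ranking} $\pi$ is a bijection from the levels to
$\{1,\dots,\lfloor\log_2n\rfloor+1\}$. By the rearrangement inequality,
\[
D=\min_\pi D_\pi,\qquad\text{where}\quad
D_\pi=\sum_{i=1}^J2^{j_i/2}\sqrt{1+\log\pi(j_i)} .
\]
The ranking $\pi(j)=j+1$ gives the second inequality in
\begin{equation}\label{sandwich}
\frac1{\sqrt2}\sum_i\sqrt{\ell_i}\ \le\ D\ \le\
C\sum_i\sqrt{\ell_i\log\log(16\ell_i)}.
\end{equation}
Here and below, $C$ denotes a constant that may change from line to line.
Table \ref{tab} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Profile & Order of $r_n$\\
\hline
$k$ isolated outliers & $n^{-1/2}+k/n$\\
One episode of any length & $n^{-1/2}$\\
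$k$ outliers in $J$ episodes of equal length & $n^{-1/2}+\sqrt{Jk}/n$\\
$k$ isolated outliers and one long episode & $n^{-1/2}+k/n$\\
$N$ levels, each with $b_j\asymp b$ & $n^{-1/2}+bN\sqrt{1+\log N}/n$\\
\hline
\end{tabular}
\caption{\textbf{Hidden Predictability.} By Theorems \ref{lower} and
\ref{upper}, these rates are optimal when $r_n$ is small and the episodes
cover at most a fixed fraction $\varepsilon<1/2$ of the sample.}\label{tab}
\end{table}

\section{The Limits of Robust Testing}

Section \ref{s:lower} states the lower bound, and Section \ref{s:impl} draws
its consequences.

\subsection{A Bound for All Tests}\label{s:lower}

We suppose here that returns contain an independent Gaussian component. The
predictors are arbitrary. The usual Gaussian specification
$u_t=\phi'v_t+\tau e_t$, where $v_t$ is the predictor innovation, is a
special case.

\begin{theorem}\label{lower}
Let $u_t=u_t^*+\tau e_t$, where $\tau>0$ and the $e_t$ are i.i.d.\ $N(0,1)$
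and independent of the process $(x_t,u_t^*)$, whose law does not depend on
the regression parameter. For each $\delta\in(0,1)$ there is $c_\delta>0$,
depending only on $\delta$, with the following property. For all $n$, $\ell$,
$\theta_0$ and $\theta_1$, the sample generated under $\theta_1$ has an
$\ell$-contamination, which alters only returns, whose law is within total
variation distance
\[
\delta+P\bigg(\Big(\frac1n\sum_{t=1}^n|(\theta_1-\theta_0)'w_t|^4\Big)^{1/4}
>c_\delta\,\tau\,r_n\bigg)
\]
of the law of the clean sample generated under $\theta_0$.
\end{theorem}

If $\theta_0$ has zero slopes, the contamination hides predictability. If
$\theta_1$ has zero slopes, it fabricates predictability. In either case the
observed sample looks clean, so that no outlier diagnostic can help.

The logarithm in (\ref{damage}) arises as follows. Rewriting a typical block
of length $2^j$ so that it stays typical changes its sum by about $2^{j/2}$.
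A block whose sum lies $\Lambda$ standard deviations below its mean can
instead be moved to the opposite tail, which gains a factor $\Lambda$. Done
at a single level, this leaves a visible distortion. But the distortions
created at different levels are nearly independent. Averaged over $N$ levels
they almost cancel, and the remainder is cheap to repair for $\Lambda$ as
large as a multiple of $\sqrt{\log N}$.

\subsection{Implications}\label{s:impl}

The square-root law suggested by the batch literature does not add up across
lengths. Take $\lceil n^{3/4}2^{-j/2}\rceil$ episodes of length $2^j$ for
each $j\le\frac14\log_2n$. They cover $o(n)$ dates, and
\[
D\asymp\sqrt{\log\log n}\ \sum_i\sqrt{\ell_i}.
\]
Hence no procedure attains the rate $n^{-1/2}+\sum_i\sqrt{\ell_i}/n$, even if
it is told the lengths.

The theorem also leaves room for large gains over estimators that ignore the
time order of the pairs $(y_t,x_{t-1})$. This class contains the usual
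regression $M$-estimators, including that of CST, and least trimmed squares.
Suppose the pairs are i.i.d.\ Gaussian with law $P_0$ or $P_1$, and let
$\epsilon=\delta k/n$. If the slopes differ by a small multiple of
$\epsilon$, there are laws $Q_0,Q_1$ with
$(1-\epsilon)P_0+\epsilon Q_0=(1-\epsilon)P_1+\epsilon Q_1$, as in Chen, Gao
and Ren (2018). Under $P_i$, replace the first $BIN(n,\epsilon)$ pairs by
draws from $Q_i$. The two unordered samples have the same law, and with
probability at least $1-\delta$ the replaced pairs form one episode of length
at most $k$. Such estimators therefore have worst-case error of order at
least $k/n$ under a single episode. One crisis covering 5\% of the sample
makes them inconsistent, although $r_n\asymp n^{-1/2}$.

\section{Multiscale Robust Subsampling}

Section \ref{s:huber} introduces a sum that bounds the influence of episodes
of all lengths at once. Section \ref{s:set} builds the optimal confidence set
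from it. Section \ref{s:adapt} treats unknown lengths, and Section \ref{s:ar}
specializes the results to nearly integrated predictors.

\subsection{A Multiscale Huber Sum}\label{s:huber}

Fix a power of two $m\le n$, a ranking $\pi$, and $c\ge3$. Let $\DD_j$ be the
partition of $\{1,\dots,m\}$ into consecutive intervals of length $2^j$, and
set
\[
\tau_j=c\,2^{j/2}\sqrt{1+\log\pi(j)}.
\]
For $\xi\in\{-1,1\}^m$, put $H_{\{t\}}=\xi_t$. For $I\in\DD_j$ with halves
$I'$ and $I''$, put
\[
H_I=\max\{-\tau_j,\min\{\tau_j,H_{I'}+H_{I''}\}\}.
\]
The \emph{multiscale Huber sum} is $H(\xi)=H_{\{1,\dots,m\}}$.

\begin{lemma}\label{huber}
(i) $H$ is nondecreasing in each coordinate. For independent fair signs,
$P(H>x\sqrt m)\le\exp(-x^2/2)$ for all $x\ge0$.

(ii) If $2^j\le m$, changing $\xi$ on an interval of length less than
$2^{j+1}$ changes $H$ by at most $6\tau_j$.

(iii) If $|E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]|\le\nu$ for all $t$, then
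\[
P\Big(\Big|H(\xi)-\sum_t\xi_t\Big|>x\sqrt m\Big)
\le\frac4x\exp\Big(-\frac{c^2}4+\frac{m\nu^2}2\Big),\qquad x>0.
\]
\end{lemma}

Thus $H$ behaves like the ordinary sum on clean signs, while a contamination
moves it by at most $6cD_\pi$. In particular, suppose $m=n$,
$D_\pi=o(\sqrt n)$ and $\nu=O(n^{-1/2})$, and let $c$ grow slowly. Then $H$
computed from contaminated signs equals the sum of the clean signs up to
$o_p(\sqrt n)$.

\subsection{Confidence Sets and Hypothesis Testing}\label{s:set}

Fix an error probability $\delta\in(0,1)$, a bound $\varepsilon\in(0,1/2)$ on
the fraction of anomalous dates, and a tuning constant $K\ge1$. Put
\[
\gamma=\frac{1-2\varepsilon}{16},\qquad \eta=\frac{\delta\gamma}{32p},\qquad
\kappa=\frac1{2pK^2}.
\]
Let $\Net$ be a finite $\kappa$-net, in the maximum norm, of
$\{a\in\R^p:|a|_\infty=1\}$. Choose $z\ge1$ with
$32|\Net|\exp(-(z-1)^2/2)\le\gamma$, and set $c=8z+12$. Let $m_0$ be the
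smallest power of two that is at least $\max(K,c^2)$.

Given a power of two $m\in[m_0,n/2]$ and a ranking $\pi$, draw independent
fair signs $\zeta_1,\dots,\zeta_n$ and apply the following steps to the
observed data.

\begin{enumerate}
\item Form $M=\lfloor n/(2m)\rfloor$ consecutive blocks of $2m$ dates. Split
each block $B$ into its first half $B^-$ and its second half $B^+$.

\item Consider each tuple $s=(s_1,\dots,s_p)\in(B^-)^p$ and each $a\in\Net$.
If $w_{s_1},\dots,w_{s_p}$ is a basis of $\R^p$, let $\lambda_t$ be the
coordinate vector of $w_t$ in this basis. For $t\in B^+$ define the
instrument
\[
h_t=\operatorname{sign}(a'\lambda_t)\,
\mathbb I\{|a'\lambda_t|\ge2\kappa|\lambda_t|_1\}.
\]
If it is not a basis, put $h_t=0$.

\item For a candidate $\theta$ and $t\in B^+$, set
$\xi_t^{s,a}(\theta)=\zeta_t$ if $h_t=0$. Otherwise set
$\xi_t^{s,a}(\theta)=1$ if $h_t(y_t-\theta'w_t)>0$, and
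$\xi_t^{s,a}(\theta)=-1$ if not.

\item The tuple $s$ rejects $\theta$ if
$\max_aH(\xi^{s,a}(\theta))>z\sqrt m$. A block rejects $\theta$ if more than
half of its tuples do. Let $\CC(m,\pi)$ be the set of $\theta$ rejected by at
most half of the blocks.
\end{enumerate}

A hypothesis such as $\beta=0$, or $\beta_i=0$ for one predictor, is rejected
when no point of $\CC(m,\pi)$ satisfies it. The set is a union of faces of
the arrangement of the $n$ hyperplanes $y_t=\theta'w_t$. For fixed $p$ and
tuning constants it is therefore computable in polynomial time. No estimate
of persistence or of the error scale is used.

Coverage needs only Assumption \ref{a1}. Power needs some variation in the
predictors, which we express by a small-ball condition in the spirit of
Mendelson (2015). Call an interval of dates $W$ \emph{regular} if it has a
subset $W^\circ$, with $|W^\circ|\ge(1-\eta)|W|$, such that every nonzero
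linear form $f$ on $\R^p$ satisfies
\[
|f(w_t)|>\|f\|_W/K\quad\text{for at least $(1-\eta)|W|$ dates $t\in W$},
\]
where $\|f\|_W=\max_{t\in W^\circ}|f(w_t)|$. This property of the clean
predictors is unaffected by invertible affine transformations.

\begin{assumption}\label{a2}
(i) For some $\sigma>0$ and all $x\in[0,1/4]$, both
$P(0<u_t<\sigma x\mid\FF_{t-1})$ and $P(-\sigma x<u_t<0\mid\FF_{t-1})$ are at
least $x$.

(ii) Each interval of at least $K$ dates is regular with probability at least
$1-\eta$.
\end{assumption}

\begin{theorem}\label{upper}
There are positive constants $c_0,c_1,C$, depending only on
$(p,\delta,\varepsilon,K)$, with the following property. Let
$\sum_i\ell_i\le\varepsilon n$, let $\pi$ minimize $D_\pi$, and let $m$ be
the largest power of two with $m_0\le m\le(c_1/r_n)^2$. Put
$\CC=\CC(m,\pi)$, or $\CC=\R^p$ if there is no such $m$.

(i) Under Assumption \ref{a1}, with probability at least $1-\delta$, we have
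$\theta_0\in\CC$ for every $\ell$-contamination.

(ii) If Assumption \ref{a2} also holds and $r_n\le c_0$, then with
probability at least $1-\delta$, for every $\ell$-contamination,
\[
\theta_0\in\CC\qquad\text{and}\qquad
\sup_{\theta\in\CC}\dist(\theta,\theta_0)\le C\sigma r_n .
\]
\end{theorem}

The rate matches Theorem \ref{lower}. The bound $\varepsilon<1/2$ cannot be
relaxed, since one episode can make half of the sample follow any other
parameter. The condition $r_n\le c_0$ limits isolated outliers to a small
fixed fraction of the sample. By Theorem \ref{lower}, it excludes only
profiles for which consistent estimation is impossible.

\subsection{Unknown Episode Lengths}\label{s:adapt}

The set $\CC$ uses upper bounds on the episode lengths. Point estimation can
dispense with them.

\begin{theorem}\label{adapt}
Let $n\ge2$, and let $\bar r_n$ denote either of the two rates
\[
\frac{\log n}{\sqrt n}+\frac Dn,\qquad\qquad
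\frac1{\sqrt n}+\frac1n\sum_i\sqrt{\ell_i\log\log(16\ell_i)} .
\]
There are an estimator $\hat\theta$ and positive constants $c_0,C$, all
specified in terms of $(p,\delta,\varepsilon,K)$ alone, with the following
property. Under Assumptions \ref{a1} and \ref{a2}, for every profile with
$\sum_i\ell_i\le\varepsilon n$ and $\bar r_n\le c_0$, and every
$\ell$-contamination,
\[
P\big(\dist(\hat\theta,\theta_0)\le C\sigma\bar r_n\big)\ge1-\delta .
\]
\end{theorem}

We do not claim that the term $n^{-1/2}\log n$ in the first rate is optimal,
or that the corresponding estimator runs in polynomial time.

\subsection{Nearly Integrated Predictors}\label{s:ar}

Consider the standard predictor dynamics
\begin{equation}\label{ar}
x_t=\bar x+x_t^0,\qquad x_t^0=Rx_{t-1}^0+v_t,\qquad x_0^0=0,
\end{equation}
with $R=\operatorname{diag}(\rho_1,\dots,\rho_d)$ and $\rho_i\in[0,1]$. The
roots may depend on $n$, so that stationary, nearly integrated and integrated
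predictors can appear together. Let
\[
S_i(m)^2=\sum_{h=0}^{m-1}\rho_i^{2h}\asymp\min\{m,(1-\rho_i)^{-1}\}.
\]

\begin{lemma}\label{regular}
Let the $v_t$ be i.i.d.\ with mean zero and finite variance, and let the
densities of $a'v_t$ be bounded uniformly over unit vectors $a$. For every
$\eta\in(0,1/2)$, Assumption \ref{a2}(ii) holds with a constant $K$ that does
not depend on $n$, $\bar x$, or the roots. If $n\ge K$, then with probability
at least $1-\eta$,
\begin{equation}\label{convert}
\dist(\theta,\theta_0)\ge S_i(n)|\beta_i-\beta_{0,i}|/K
\quad\text{for all $\theta$ and $i$},
\end{equation}
where $\beta_i$ and $\beta_{0,i}$ are the slopes in $\theta$ and $\theta_0$.
Assumption \ref{a2}(ii) also holds for any fixed matrix $R$ with spectral
radius below one, with $K$ depending on $R$.
\end{lemma}

\begin{corollary}\label{cor}
In model (\ref{model}) with predictors (\ref{ar}), let
$u_t=\phi'v_t+\tau e_t$, where $\tau>0$, the $v_t$ are i.i.d.\ nondegenerate
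centered Gaussian vectors, and the $e_t$ are i.i.d.\ $N(0,1)$ and independent
of them. There are $K,c_0,C$, depending only on $\delta$, $\varepsilon$ and
the law of $(u_t,v_t)$, such that the following holds for all $n$, all roots,
and all profiles with $\sum_i\ell_i\le\varepsilon n$ and $r_n\le c_0$.

(i) Under every $\ell$-contamination, the test of $\beta_i=0$ based on $\CC$
has level $\delta$, and it has power at least $1-2\delta$ if
$|\beta_i|\ge Cr_n/S_i(n)$.

(ii) If $|\beta_i|\le r_n/(CS_i(n))$, every test of $\beta_i=0$ with level
$\delta$ on clean data has power at most $3\delta$ under some
$\ell$-contamination. This includes tests that know the roots and the law of
the innovations.
\end{corollary}

With a unit root, for instance, the clean rate $1/n$ survives if and only if
$D=O(\sqrt n)$. The last part of Lemma \ref{regular} also lets us apply
Theorem \ref{upper} to each equation of a stable Gaussian vector
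autoregression. Since $k$ corrupted states affect at most $2k$ pairs, the
error is of order $n^{-1/2}+k/n$. In fixed dimension, this is the dependence
on $k$ anticipated by Ruwanpathirana and Tyagi (2026).

\section{Conclusion}

The number of anomalous observations does not measure the harm they do to a
predictive regression. The right measure is the damage $D$. Predictability
below a multiple of $n^{-1/2}+D/n$ can be hidden from all tests.
Predictability above a larger multiple is uncovered by a test whose level
holds in finite samples, whatever the persistence of the predictors. A few
long crises are therefore much less harmful than the same number of scattered
outliers, provided that the procedure uses the time order of the data.

The results concern rates for a fixed number of predictors. Our constants are
very conservative, and we report no simulations or empirical estimates.
Calibrating the multiscale sum for samples of the size used by CST, and
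finding the sharp constants, remain open.

\appendix
\section*{Appendix A: Mathematical Proofs}

\subsection*{A.1 The Lower Bound}

In Lemmas \ref{coupling} and \ref{key}, $n$ is a power of two, $\DD_j$ is the
partition of $\{1,\dots,n\}$ into consecutive intervals of length $2^j$, and
$e\sim N(0,I_n)$. Constants in this subsection are absolute. For
$\mu\in\R^n$, $|\mu|$ is the Euclidean norm, $\mu_I$ is the restriction to
$I$, and $[\mu]_q=(n^{-1}\sum_t|\mu_t|^q)^{1/q}$. For random variables,
$\|\cdot\|_q$ is the $L^q$ norm. We use Gaussian concentration in the form
\begin{equation}\label{conc}
\|F-EF\|_q\le C\sqrt q\,\operatorname{Lip}(F),\qquad q\ge1,
\end{equation}
for a Lipschitz function $F$ of a standard Gaussian vector.

A \emph{decomposition} of $\mu$ on a set of levels $S$ is a family of
integrable functions $G_I(e)$, $I\in\DD_j$, $j\in S$, such that
\[
\sum_IG_I(e)=\mu'e,\qquad E[G_I\mid e_t,\ t\notin I]=0 .
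\]
Its \emph{rate} at level $j$ is $R_j=\sum_{I\in\DD_j}|G_I|$. Linear
combinations of decompositions are decompositions of the corresponding
combinations of vectors, and rates are subadditive. The \emph{plain}
decomposition on one level $j$ is $G_I=\mu_I'e_I$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{cs}
\sum_{I\in\DD_j}|\mu_I|\le n2^{-j/2}[\mu]_2,
\end{equation}
so the plain decomposition has $\|R_j\|_q\le\sqrt q\,n2^{-j/2}[\mu]_2$.

The first lemma turns a decomposition into a coupling.

\begin{lemma}\label{coupling}
Take a decomposition of $\mu$ on $S$, numbers $k_j>0$, and $q\ge1$. For every
$\epsilon>0$ there is a coupling of $N(0,I_n)$ and $N(\mu,I_n)$ such that,
outside an event of probability at most
\[
\epsilon+\sum_{j\in S}\Big\{\Big(\frac{2\|R_j\|_q}{k_j}\Big)^q
+\frac{4ER_j}{k_j^2}\Big\},
\]
the two vectors agree outside a union of intervals comprising at most $k_j$
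members of $\DD_j$ for each $j\in S$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $e$, let $\bar R=\sum_jR_j$, and let $1/h$ be
a large integer. Define a random move from $e$ as follows. If $h\bar R(e)>1$,
do nothing. Otherwise select at most one interval, choosing $I$ with
probability $hG_I^-(e)$. Keep the coordinates outside $I$, and redraw $e_I$
from the density proportional to $G_I^+\varphi$ with those coordinates held
fixed.

Given the coordinates outside $I$, the positive and negative parts $G_I^+$
and $G_I^-$ have the same conditional mean. Without the restriction
$h\bar R\le1$, the move on $I$ would thus remove the density $hG_I^-\varphi$
and add the density $hG_I^+\varphi$. Hence the density after the move differs
in $L^1$ from $(1+h\mu'e)\varphi$ by at most
$2hE[\bar R\,\mathbb I\{h\bar R>1\}]=o(h)$. The density of $N(h\mu,I_n)$ is
also within $o(h)$ of $(1+h\mu'e)\varphi$. By maximal coupling, a correction
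that changes the vector with probability $o(h)$ makes its law exactly
$N(h\mu,I_n)$.

Repeat this step $1/h$ times, each time centering at the current mean. The
final law is $N(\mu,I_n)$. For small $h$, the probability that any correction
occurs is below $\epsilon$. Let $\nu_j$ count the moves at level $j$, and let
$A_j$ be the sum of their successive conditional probabilities. Every
centered state has law $N(0,I_n)$, so Minkowski's inequality gives
$\|A_j\|_q\le\|R_j\|_q$. Moreover, $\nu_j-A_j$ is a sum of martingale
differences with variance at most $EA_j\le ER_j$. Apply Markov's inequality
to $A_j^q$ on $\{A_j>k_j/2\}$, and Chebyshev's inequality to
$\{\nu_j-A_j>k_j/2\}$.
\end{proof}

The next lemma is the central step. Averaging plain decompositions over $N$
levels gives rates of order $n2^{-j/2}/N$. We gain a further factor
$\sqrt{\log N}$.

\begin{lemma}\label{key}
Let $S$ consist of an even number $N\ge2$ of levels, all with $2^j\le n/N$,
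and put $q=1+\log N$. Every $\mu$ with $[\mu]_4\le1$ has a decomposition on
$S$ with
\begin{equation}\label{rates}
\|R_j\|_q\le\frac{Cn2^{-j/2}}{N\sqrt q}\qquad\text{for all }j\in S.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction.} By changing the signs of coordinates we may assume
$\mu\ge0$. Put $T=N^{1/4}$ and write, coordinatewise,
\[
\mu=(1+\min(\mu,T))-1+(\mu-T)^+.
\]
Since $(\mu-T)^+\le\mu^2/T$, the last vector has $[\,\cdot\,]_2\le1/T$. The
average of its plain decompositions over $S$ has
$\|R_j\|_q\le\sqrt q\,n2^{-j/2}/(NT)$, which implies (\ref{rates}). It
remains to treat vectors with $1\le\mu_t\le2T$ and $[\mu]_2\le2$.

For such a vector, $Z_I=\mu_I'e_I/|\mu_I|$ is standard normal. If
$I\subset I'$, then
\begin{equation}\label{corr}
E[Z_IZ_{I'}]=|\mu_I|/|\mu_{I'}|\le2T\sqrt{|I|/|I'|}.
\end{equation}

\emph{A weight on the tails.} Fix a smooth probability density $\varpi$
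supported in $[-1,1]$. Let $\varphi_1$ be the standard normal density, put
$\Lambda=\sqrt q/2$, and define
\[
\omega(x)=\frac{\varpi(x/\Lambda)}{\Lambda\varphi_1(x)},\qquad
g(x)=x\omega(x)-\omega'(x)=-\frac{\varpi'(x/\Lambda)}{\Lambda^2\varphi_1(x)}.
\]
For standard normal $Z$ we have $E\omega(Z)=1$, $Eg(Z)=0$ and
$E|g(Z)|\le C/\sqrt q$. Both functions are Lipschitz, with a constant
$L\le C\exp(\Lambda^2/2)\le CN^{1/8}$.

\emph{The decomposition.} Split $S$ into its $N/2$ lowest levels $S_-$ and
its $N/2$ highest levels $S_+$. For $I$ at a level in $S_+$, put
\[
G_I=\frac2N|\mu_I|\,g(Z_I).
\]
For $I$ at a level in $S_-$, let $I(j)$ be the member of $\DD_j$ that
contains $I$, and put
\begin{gather*}
V_I=1-\frac2N\sum_{j\in S_+}\omega(Z_{I(j)}),\qquad
U_I=\frac2N\sum_{j\in S_+}\omega'(Z_{I(j)})\frac{|\mu_I|^2}{|\mu_{I(j)}|},\\
G_I=\frac2N\big(V_I\,\mu_I'e_I+U_I\big).
\end{gather*}
At the levels in $S_+$, the conditional means vanish because $Eg(Z)=0$. At
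the levels in $S_-$, they vanish by Gaussian integration by parts, because
$-U_I$ is the derivative of $V_I$ in the direction $\mu_I$. For $i\in S_-$,
group the intervals of $\DD_i$ according to $I(j)$. This gives
\[
\sum_{I\in\DD_i}(V_I\,\mu_I'e_I+U_I)
=\mu'e-\frac2N\sum_{j\in S_+}\sum_{I'\in\DD_j}|\mu_{I'}|
\big(Z_{I'}\omega(Z_{I'})-\omega'(Z_{I'})\big).
\]
The subtracted term is the sum of all $G_{I'}$ at the levels in $S_+$.
Averaging over $i\in S_-$ shows that $\sum_IG_I=\mu'e$.

\emph{Rates on $S_+$.} By (\ref{cs}), $ER_j\le Cn2^{-j/2}/(N\sqrt q)$. As a
function of the independent variables $Z_I$, $I\in\DD_j$, the rate $R_j$ has
Lipschitz constant at most $2L|\mu|/N\le4L\sqrt n/N$. Since $2^j\le n/N$,
inequality (\ref{conc}) yields
\[
\|R_j-ER_j\|_q\le C\sqrt q\,N^{-3/8}\,\frac{n2^{-j/2}}N .
\]
This proves (\ref{rates}), as $qN^{-3/8}$ is bounded.

\emph{Rates on $S_-$.} By (\ref{corr}), the covariance matrix of
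$(Z_{I(j)})_{j\in S_+}$ has row sums, and hence operator norm, at most $CT$.
The variable $V_I$ has mean zero and is an $L\sqrt{2/N}$-Lipschitz function
of this vector. Therefore
\[
\|V_I\|_{2q}\le C\sqrt q\,L\sqrt{T/N}\le C\sqrt q\,N^{-1/4}.
\]
Also by (\ref{corr}), $|U_I|\le CLT|\mu_I|/N\le CN^{-5/8}|\mu_I|$. H\"older's
inequality now gives $\|G_I\|_q\le CqN^{-1/4}|\mu_I|/N$. Sum over $I$ using
(\ref{cs}). This proves (\ref{rates}), as $q^{3/2}N^{-1/4}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first prove the following claim. If $[\mu]_4\le c_\delta r_n$, then
$N(0,I_n)$ and $N(\mu,I_n)$ can be coupled so that, with probability at least
$1-\delta/2$, they agree outside $J$ intervals of lengths at most
$\ell_1,\dots,\ell_J$. Padding $\mu$ with zeros up to the next power of two
does not increase $[\mu]_4$, and it changes $r_n$ by at most a factor two. So
we may assume that $n$ is a power of two.

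Let $N$ run over the powers of two with $N\ge64$, and put
$B_N=Nb_{(4N)}\sqrt{1+\log N}$. The terms of (\ref{damage}) with $4N<i\le8N$
sum to at most $CB_N$, and those with $i\le256$ sum to at most $Cb_{(1)}$.
Call $N$ \emph{active} if $b_{(4N)}\ge\sqrt n/N^2$. The inactive $B_N$ sum to
at most $C\sqrt n$. Hence
\begin{equation}\label{split}
nr_n\le C\Big(\sqrt n+b_{(1)}+\sum_{N\text{ active}}B_N\Big).
\end{equation}
Take $[\mu]_4\le1$ and a small $\varsigma>0$. We construct one coupling for
each term on the right of (\ref{split}).

For the shift $\varsigma\mu/\sqrt n$, the total variation distance is at most
$\varsigma$. The vectors can be made equal outside an event of that
probability.

For the shift $\varsigma b_{(1)}\mu/n$, if it is nonzero, use the plain
decomposition at the level $j$ of rank one. It has $ER_j\le\varsigma n_j$.
Lemma \ref{coupling}, with $q=1$ and $k_j=n_j\ge1$, gives failure probability
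at most $7\varsigma$.

For an active $N$, consider the $2N$ levels with ranks $2N+1,\dots,4N$, and
let $S$ consist of the $N$ lowest of these levels. Every $j\in S$ satisfies
$2^j\le n2^{-N}$. Put $k_j=b_{(4N)}2^{-j/2}$. Then
\[
n_j\ge k_j\ge2^{N/2}/N^2\ge N^2.
\]
By Lemma \ref{key}, the shift $\varsigma B_N\mu/n$ has a decomposition on $S$
with $\|R_j\|_q\le C\varsigma k_j$, where $q=1+\log N$. If
$2C\varsigma\le\exp(-2)$, then $(2C\varsigma)^q\le2C\varsigma/N^2$. Lemma
\ref{coupling} therefore gives failure probability at most $7C\varsigma/N$.

Translate these couplings and glue them in succession. They use disjoint sets
of levels, and their failure probabilities sum to at most $C\varsigma$. When
none fails, the first and last vectors agree outside at most $n_j$ intervals
of length $2^j$ for each $j$. Each such interval can be assigned its own
episode of level $j$. By (\ref{split}), the total shift is $\mu$ times a
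scalar that does not depend on $\mu$ and is at least $\varsigma r_n/C$.
Taking $\varsigma$ to be a small multiple of $\delta$ proves the claim.

Now condition on the process $(x_t,u_t^*)$, and set
$\mu_t=(\theta_1-\theta_0)'w_t/\tau$. The vector with coordinates
$(y_t-\theta_0'w_t-u_t^*)/\tau$ has conditional law $N(\mu,I_n)$ under
$\theta_1$, and $N(0,I_n)$ under $\theta_0$. If $[\mu]_4\le c_\delta r_n$,
draw its partner in the coupling. Replace the returns accordingly if this is
an $\ell$-contamination, and otherwise leave them unchanged. To make this
rule measurable, use the transition kernel for a point of a countable dense
subset of the ball that lies within Euclidean distance $\delta/2$ of $\mu$.
The resulting conditional law is within total variation distance $\delta$ of
the law under $\theta_0$. Integration completes the proof.
\end{proof}

\subsection*{A.2 The Upper Bounds}

\begin{proof}[Proof of Lemma \ref{huber}]
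Clipping is odd, nondecreasing and $1$-Lipschitz. Thus each $H_I$, and each
$Y_I=H_{I'}+H_{I''}$, is odd and nondecreasing in $\xi$, and changes by at
most $2$ when one sign changes. For independent fair signs, McDiarmid's
inequality gives (i). It also gives
$P(|Y_I|>x)\le2\exp(-x^2/2^{j+1})$ for $I\in\DD_j$.

A change inside one $I\in\DD_j$ alters $H_I$, and hence $H$, by at most
$2\tau_j$. An interval shorter than $2^{j+1}$ meets at most three members of
$\DD_j$. This proves (ii).

For (iii), telescoping gives
\[
\sum_t\xi_t-H=\sum_{j\ge1}\sum_{I\in\DD_j}(Y_I-H_I).
\]
For independent fair signs, the terms at one level are independent and
centered, and
\[
E(Y_I-H_I)^2=\int_0^\infty2xP(|Y_I|>\tau_j+x)\,dx
\le4\cdot2^j\exp(-\tau_j^2/2^{j+1}).
\]
Since $c\ge3$, it follows that
\[
\Big\|\sum_t\xi_t-H\Big\|_2\le2\sqrt m\exp(-c^2/4)\sum_{i\ge1}i^{-c^2/4}
\le4\sqrt m\exp(-c^2/4).
\]
So the event in (iii) has probability at most $16x^{-2}\exp(-c^2/2)$ under
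fair signs. In general, the likelihood ratio with respect to fair signs is
$\prod_t(1+\nu_t\xi_t)$ with predictable $|\nu_t|\le\nu$. Its second moment
under fair signs is at most $(1+\nu^2)^m$. The Cauchy--Schwarz inequality
concludes the proof.
\end{proof}

Theorems \ref{upper} and \ref{adapt} both follow from the next lemma. Put
$\iota=1/(6cp)$ and $c_2=\gamma^2\iota/8$. Call a contamination
\emph{$(m,\pi)$-tolerable} if it has a profile with
$\sum_i\ell_i\le\varepsilon n$ and $D_\pi\le c_2n/\sqrt m$.

\begin{lemma}\label{core}
Let $m\ge m_0$ and $M\ge1/\gamma$, and let Assumption \ref{a1} hold.

(i) Outside an event of probability at most $\exp(-\gamma^2M/2)$, we have
$\theta_0\in\CC(m,\pi)$ for every tolerable contamination.

(ii) Let Assumption \ref{a2} hold too. Outside an event of probability at
most $\exp(-\gamma^2M/2)$, and an event of probability at most $\delta/4$
that does not depend on $\pi$, we have
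$\dist(\theta,\theta_0)\le C\sigma/\sqrt m$ for every tolerable contamination
and every $\theta\in\CC(m,\pi)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the effect of contamination.} Call episode $i$ long if
$\ell_i\ge4m/\gamma$, and short otherwise. An episode meets at most
$\ell_i/(2m)+2$ blocks. So the long episodes together meet at most
$(1+\gamma)\varepsilon n/(2m)$ blocks, and each short episode meets at most
$4/\gamma$ blocks.

Let $\chi_i=2^{j_i/2}\sqrt{1+\log\pi(j_i)}$. The \emph{load} of a block is
the sum of $\chi_i$ over the short episodes that meet it. The loads sum to at
most $4D_\pi/\gamma$. Hence at most $\gamma n/(2m)$ blocks have load above
$\iota\sqrt m$. Call a block \emph{spoiled} if it has such a load or meets a
long episode. The number of spoiled blocks is at most
\begin{equation}\label{spoiled}
(\varepsilon+2\gamma)(M+1)\le(\varepsilon+3\gamma)M=(1/2-5\gamma)M.
\end{equation}

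Consider an unspoiled block. Since $\ell_i\le2\chi_i^2$, it has at most
$2\iota^2m$ altered dates. So a fraction at most $2p\iota^2\le1/8$ of its
tuples contain an altered date. For each other tuple, the observed and clean
versions of $\xi^{s,a}(\theta)$ differ only at altered dates. Every episode
that meets the block has $2^{j_i}\le\chi_i^2\le m$. By Lemma \ref{huber}(ii),
for all $a$ and $\theta$,
\begin{equation}\label{stable}
|H_{\rm observed}-H_{\rm clean}|\le6c\iota\sqrt m\le\sqrt m .
\end{equation}

From now on, $w_t$, $h_t$ and $\xi_t$ refer to the clean data. Enlarge the
filtration at each date by $\zeta_t$ and by an independent uniform variable.
Each instrument $h_t$ is predictable.

\emph{Step 2: coverage.} Condition on the past at the end of $B^-$. By
Assumption \ref{a1}, each $\xi^{s,a}(\theta_0)$ is a sequence of independent
fair signs. Call the block \emph{noisy} if more than a quarter of its tuples
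have $\max_aH(\xi^{s,a}(\theta_0))>(z-1)\sqrt m$. By Lemma \ref{huber}(i) and
Markov's inequality, this has conditional probability at most
$4|\Net|\exp(-(z-1)^2/2)\le\gamma/2$. By the Azuma--Hoeffding inequality, at
most $\gamma M$ blocks are noisy, outside an event of probability at most
$\exp(-\gamma^2M/2)$.

In a block that is neither spoiled nor noisy, (\ref{stable}) shows that at
most $3/8$ of the tuples reject $\theta_0$. Together with (\ref{spoiled}),
this proves (i).

\emph{Step 3: a minorant that does not depend on $\theta$.} Put
$\nu=c/(2\sqrt m)\le1/2$, and fix $s$ and $a$. When $h_t\ne0$, Assumption
\ref{a2}(i) gives
\[
P(h_tu_t>-\sigma\nu/2\mid\FF_{t-1})\ge(1+\nu)/2.
\]
Use the uniform variable to select a subevent with conditional probability
exactly $(1+\nu)/2$. Let $\xi_t^+=1$ on this subevent, and $\xi_t^+=-1$ off
it. When $h_t=0$, let $\xi_t^+=\zeta_t$. The conditional mean of $\xi_t^+$ is
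$\nu|h_t|$. Moreover, $\xi^{s,a}(\theta)\ge\xi^+$ coordinatewise for every
$\theta$ such that
\begin{equation}\label{signal}
h_t(\theta_0-\theta)'w_t\ge\sigma\nu/2\quad\text{whenever }h_t\ne0.
\end{equation}
By the Azuma--Hoeffding inequality and Lemma \ref{huber}(iii), the inequality
\begin{equation}\label{drift}
H(\xi^+)\ge\nu\sum_{t\in B^+}|h_t|-(z+1)\sqrt m
\end{equation}
fails with conditional probability at most
$\exp(-z^2/2)+4\exp(-c^2/8)\le2\exp(-z^2/2)$.

Call the block \emph{weak} if, for more than $1/8$ of its tuples,
(\ref{drift}) fails for some $a$. This has conditional probability at most
$16|\Net|\exp(-z^2/2)\le\gamma/2$. So at most $\gamma M$ blocks are weak,
outside an event of probability at most $\exp(-\gamma^2M/2)$.

\emph{Step 4: instruments in a regular block.} Let $B$ be regular, and draw
$s$ uniformly from $(B^-)^p$. For each $i$, choose a nonzero linear form
$f_i$ that depends only on the $s_k$ with $k\ne i$ and vanishes at the
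corresponding $w_{s_k}$. Call $s$ \emph{good} if $s_i\in B^\circ$ and
$|f_i(w_{s_i})|>\|f_i\|_B/K$ for all $i$. Each of these $2p$ conditions fails
with probability at most $2\eta$. So a fraction at most $4p\eta\le1/8$ of the
tuples are not good.

For a good tuple, the $w_{s_i}$ form a basis, and
$\lambda_{t,i}=f_i(w_t)/f_i(w_{s_i})$. Thus $|\lambda_t|_1\le pK$ on
$B^\circ$. Also $|\lambda_t|_1\ge1$ for all $t$, because the intercept forces
$\sum_i\lambda_{t,i}=1$.

For $a\in\Net$, the form $w_t\mapsto a'\lambda_t$ has absolute value one at
some $s_i\in B^\circ$. By regularity, $|a'\lambda_t|>1/K=2\kappa pK$ on all
but $2\eta m$ dates of $B$. Consequently
$\sum_{t\in B^+}|h_t|\ge(1-4\eta)m\ge m/2$.

Now take any $\theta$, let $f(w)=(\theta_0-\theta)'w$, and suppose that
\[
\|f\|_B\ge\Delta:=\frac{pK\sigma\nu}{2\kappa}.
\]
With $b=(f(w_{s_i}))_{i\le p}$ we have $f(w_t)=b'\lambda_t$, and so
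$|b|_\infty\ge\Delta/(pK)$. Choose $a\in\Net$ within $\kappa$ of
$b/|b|_\infty$. Whenever $h_t\ne0$,
\[
h_tf(w_t)\ge|b|_\infty(2\kappa-\kappa)|\lambda_t|_1\ge\sigma\nu/2 .
\]
This is (\ref{signal}). If (\ref{drift}) holds as well, monotonicity of $H$
gives
\[
H(\xi^{s,a}(\theta))\ge\nu m/2-(z+1)\sqrt m=(z+2)\sqrt m.
\]
Suppose that $B$ is also unspoiled and not weak. By (\ref{stable}), at least
$5/8$ of its tuples then reject $\theta$ on the observed data, so the block
rejects $\theta$.

\emph{Step 5: from blocks to the full sample.} Outside an event of
probability at most $\eta/\gamma+\eta\le\delta/4$, at most $\gamma M$ blocks
are irregular and the full sample $W=\{1,\dots,n\}$ is regular. Let
$\theta\in\CC(m,\pi)$ with $\theta\ne\theta_0$. At least $M/2$ blocks do not
reject $\theta$. By (\ref{spoiled}), at least $3\gamma M$ of them are
regular, unspoiled and not weak. By Step 4, each of these has
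$\|f\|_B<\Delta$.

Hence $|f(w_t)|<\Delta$ on at least $6\gamma Mm(1-\eta)\ge\gamma n>\eta n$
dates. By regularity of $W$, one of these dates satisfies
$|f(w_t)|>\|f\|_W/K$. Since $W^\circ$ contains more than half of the dates,
\[
\dist(\theta,\theta_0)\le\|f\|_W\le K\Delta\le C\sigma/\sqrt m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $c_1\le c_2$. Then $D_\pi\le nr_n\le c_2n/\sqrt m$, so every
$\ell$-contamination is tolerable. Since $m\le c_1^2n$, a small enough $c_1$
ensures that $M\ge1/\gamma$ and $\exp(-\gamma^2M/2)\le\delta/4$. Lemma
\ref{core}(i) proves (i), which is trivial when $\CC=\R^p$. If
$r_n\le c_0:=c_1/\sqrt{m_0}$, then $m$ exists and
$m^{-1/2}\le\sqrt2\,r_n/c_1$. The two parts of Lemma \ref{core} then prove
(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
For the first rate, let $\Pi$ be the set of all rankings, so that
$1+\log|\Pi|\le C\log^2n$. For the second, let $\Pi$ contain only
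$\pi(j)=j+1$. Put $D_\Pi=\min_{\pi\in\Pi}D_\pi$. In both cases, using
(\ref{sandwich}) for the second,
\[
r^*:=\frac{D_\Pi+\sqrt{n(1+\log|\Pi|)}}n\le C\bar r_n .
\]

Let $\mathcal P_m$ be the finite set of profiles with total length at most
$\varepsilon n$ and $D_\Pi\le c_2n/(2\sqrt m)$. For any
$\ell',\ell''\in\mathcal P_m$ there is a ranking $\pi(\ell',\ell'')\in\Pi$
under which both are tolerable. This is clear when $|\Pi|=1$. Otherwise, take
optimal rankings $\pi',\pi''$ for the two profiles, and order the levels by
$\min(\pi',\pi'')$. The new rank is at most $2\min(\pi',\pi'')$, so each
damage grows by a factor of at most $\sqrt2$.

For powers of two $m\in[m_0,n/2]$, define
\[
\CC_m^*=\bigcup_{\ell'\in\mathcal P_m}\ \bigcap_{\ell''\in\mathcal P_m}
\CC\big(m,\pi(\ell',\ell'')\big).
\]
Let $\hat\theta$ be a point of $\bigcap_{m_0\le m'\le m}\CC^*_{m'}$, for the
largest $m$ that makes this intersection nonempty. Put $\hat\theta=0$ if
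there is no such $m$.

Let $m^*$ be the largest power of two with $m^*\le(c_3/r^*)^2$, where
$c_3\le c_2/2$ is a small constant. For small $c_0$ we have $m^*\ge m_0$. The
true profile $\ell$ belongs to $\mathcal P_m$ for all $m\le m^*$. The number
of blocks at $m^*$ is at least $(1+\log|\Pi|)/(4c_3^2)$, and it at least
doubles when $m$ is halved. Thus, for small $c_3$, it is at least $1/\gamma$,
and
\[
\sum_{m\le m^*}2|\Pi|\exp\big(-\gamma^2\lfloor n/(2m)\rfloor/2\big)
\le\delta/2 .
\]
With probability at least $1-\delta$, the conclusion of Lemma \ref{core}(i)
then holds for all $m\le m^*$ and $\pi\in\Pi$, and that of Lemma
\ref{core}(ii) holds at $m^*$ for all $\pi\in\Pi$.

On this event, the choice $\ell'=\ell$ shows that $\theta_0\in\CC_m^*$ for
all $m\le m^*$. Therefore $\hat\theta\in\CC^*_{m^*}$. The choice
$\ell''=\ell$ then shows that $\hat\theta\in\CC(m^*,\pi(\ell',\ell))$ for
some $\ell'$. The actual contamination is tolerable for this ranking, so
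$\dist(\hat\theta,\theta_0)\le C\sigma/\sqrt{m^*}\le C\sigma\bar r_n$.
\end{proof}

\subsection*{A.3 Autoregressive Predictors}

We use Theorem 1.2 of Rudelson and Vershynin (2015): if independent real
variables $Y_h$ have densities bounded by $L$, and $\sum_ha_h^2=1$, then
$\sum_ha_hY_h$ has density bounded by $\sqrt2L$.

\begin{proof}[Proof of Lemma \ref{regular}]
Let $W=\{t_0+1,\dots,t_0+m\}$, $S=\operatorname{diag}(S_i(m))$, and
$X_t=S^{-1}(x_{t-1}-x_{t_0})$. The vectors $\tilde w_t=(1,X_t')'$ are the
images of the $w_t$ under one invertible linear map, so it suffices to check
regularity for them. For $0\le h<m$,
\[
x_{t_0+h}-x_{t_0}=(R^h-I)x^0_{t_0}+\sum_{k<h}R^kv_{t_0+h-k}.
\]
Since $(1-\rho^h)^2\le1-\rho^{2h}$ for $\rho\in[0,1]$, coordinate $i$ of each
of the two independent terms has variance at most
$S_i(m)^2\operatorname{Var}(v_{1,i})$. Thus $E|X_t|^2\le2E|v_1|^2$. By
Markov's inequality there is $K_1$ such that, with probability at least
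$1-\eta/2$, the set $W^\circ=\{t\in W:|X_t|\le K_1\}$ omits at most
$\eta m/2$ dates.

Suppose that this holds, and that some unit vector $a$ has
$|a'\tilde w_t|\le\varsigma$ on more than $\eta m$ dates. Then a fraction at
least $(\eta/2)^p$ of the tuples in $W^p$ satisfy
\begin{equation}\label{det}
t_1,\dots,t_p\in W^\circ,\qquad
|\det(\tilde w_{t_1},\dots,\tilde w_{t_p})|\le C\varsigma ,
\end{equation}
where $C$ depends on $p$ and $K_1$. We show that this is unlikely.

Fix $g>0$ and dates $t_1<\dots<t_p$ with gaps at least $gm$. The absolute
determinant is the product of the distances $d_i$ from $\tilde w_{t_i}$ to
the span of the earlier vectors, and $d_1\ge1$. For $i\ge2$, choose a unit
vector $(a_0,a_1')'$ orthogonal to the earlier vectors, as a function of
them. Then $d_i\ge|a_0+a_1'X_{t_i}|$. If $t_1\in W^\circ$, the relation
$a_0=-a_1'X_{t_1}$ gives $|a_1|\ge1/(1+K_1)$.

Given the innovations up to date $t_{i-1}-1$, the random part of
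$a_1'X_{t_i}$ is $\sum_{h<t_i-t_{i-1}}(R^hS^{-1}a_1)'v_{t_i-1-h}$. Since each
sequence $\rho_k^{2h}$ is nonincreasing in $h$,
\begin{equation}\label{spread}
\sum_{h<t_i-t_{i-1}}|R^hS^{-1}a_1|^2\ge g|a_1|^2 .
\end{equation}
The cited theorem gives $P(t_1\in W^\circ,\ d_i\le x)\le Cx/\sqrt g$. So the
expected fraction of tuples that satisfy (\ref{det}) is at most
\[
p^2(2g+1/m)+C\varsigma^{1/d}/\sqrt g .
\]
Choose first $g$ and then $\varsigma$ small, and take $m$ above a large
constant, so that this bound is at most $(\eta/2)^{p+1}$. By Markov's
inequality, with overall probability at least $1-\eta$, the set $W^\circ$ is
as required and every unit vector $a$ has $|a'\tilde w_t|>\varsigma$ on at
least $(1-\eta)m$ dates.

As $|a'\tilde w_t|\le1+K_1$ on $W^\circ$, regularity follows for any large
$K\ge(1+K_1)/\varsigma$. For the full sample, $(\theta-\theta_0)'w_t$ equals
$a'\tilde w_t$ for a vector $a$ whose slope coordinates are
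$S_i(n)(\beta_i-\beta_{0,i})$. This gives (\ref{convert}).

For a fixed stable matrix $R$, repeat the argument with $S=I$. The second
moments of $X_t$ are bounded, and the term $h=0$ alone gives (\ref{spread}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumptions \ref{a1} and \ref{a2}(i) hold with
$\sigma=3\sqrt{\operatorname{Var}(u_t)}$. Part (i) follows from Theorem
\ref{upper} and Lemma \ref{regular}, using (\ref{convert}).

For (ii), compare the given parameter with the one obtained by setting
$\beta_i$ to zero and adding $\beta_i\bar x_i$ to the intercept. Their
forecasts differ by $\beta_ix^0_{t-1,i}$, and
$E(x^0_{t-1,i})^4\le CS_i(n)^4$. If $|\beta_i|S_i(n)$ is at most a small
multiple of $r_n$, Markov's inequality bounds the total variation distance in
Theorem \ref{lower} by $2\delta$. The power is then at most $3\delta$.
\end{proof}

\section*{References}
{\small
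\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Campbell, B., and J.-M. Dufour (1995). Exact nonparametric orthogonality and
random walk tests. \emph{Review of Economics and Statistics} 77.

Campbell, J. Y., and M. Yogo (2006). Efficient tests of stock return
predictability. \emph{Journal of Financial Economics} 81.

Camponovo, L., O. Scaillet and F. Trojani (2016). Predictability hidden by
anomalous observations. arXiv:1612.05072.

Chen, M., C. Gao and Z. Ren (2018). Robust covariance and scatter matrix
estimation under Huber's contamination model. \emph{Annals of Statistics} 46.

Coudin, E., and J.-M. Dufour (2009). Finite-sample distribution-free
inference in linear median regressions under heteroscedasticity and
non-linear dependence of unknown form. \emph{Econometrics Journal} 12.

Gao, C. (2020). Robust regression via multivariate regression depth.
\emph{Bernoulli} 26.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals
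of Mathematical Statistics} 35.

Jain, A., and A. Orlitsky (2020). A general method for robust learning from
batches. arXiv:2002.11099.

Jain, A., A. Orlitsky and V. Ravindrakumar (2022). Robust estimation
algorithms don't need to know the corruption level. arXiv:2202.05453.

Justel, A., D. Pe\~na and R. S. Tsay (2001). Detection of outlier patches in
autoregressive time series. \emph{Statistica Sinica} 11.

Kostakis, A., T. Magdalinos and M. Stamatogiannis (2015). Robust econometric
inference for stock return predictability. \emph{Review of Financial Studies}
28.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white
noise. \emph{Theory of Probability and Its Applications} 35.

Martin, R. D., and V. J. Yohai (1986). Influence functionals for time series.
\emph{Annals of Statistics} 14.

Mendelson, S. (2015). Learning without concentration. \emph{Journal of the
ACM} 62.

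Nemirovsky, A. S., and D. B. Yudin (1983). \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley.

Qiao, M., and G. Valiant (2018). Learning discrete distributions from
untrusted batches. \emph{Innovations in Theoretical Computer Science}.

Rousseeuw, P. J., and G. W. Bassett (1990). The remedian: a robust averaging
method for large data sets. \emph{Journal of the American Statistical
Association} 85.

Rousseeuw, P. J., and M. Hubert (1999). Regression depth. \emph{Journal of
the American Statistical Association} 94.

Rudelson, M., and R. Vershynin (2015). Small ball probabilities for linear
images of high-dimensional distributions. \emph{International Mathematics
Research Notices}.

Ruwanpathirana, A. K., and H. Tyagi (2026). RobustLDS: learning linear
dynamical systems under adversarial corruptions. arXiv:2610.11906.

Stambaugh, R. F. (1999). Predictive regressions. \emph{Journal of Financial
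Economics} 54.

Taylor, S. J. (1972). Exact asymptotic estimates of Brownian path variation.
\emph{Duke Mathematical Journal} 39.

Yang, Y., and R. Sandberg (2026). Subsample-based estimation under dynamic
contamination. arXiv:2604.17676.
}

\end{document}
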